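# Laplacian Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

### Minimax Sample Complexity with Nearly Linear Memory at Every Accuracy

**Abstract.** We introduce Laplacian policy mirror descent (LPMD), a stochastic method for discounted Markov decision processes with a generative model. For every $\epsilon\in(0,1/(1-\gamma)]$, it finds a policy that is $\epsilon$-optimal at all states with $\tilde{\mathcal O}(|\mathcal S||\mathcal A|(1-\gamma)^{-3}\epsilon^{-2})$ samples and arithmetic operations, while storing $\mathcal O(|\mathcal S||\mathcal A|)+\tilde{\mathcal O}(|\mathcal S|)$ numbers. This matches the minimax lower bound up to logarithmic factors and closes the sample complexity gap between model-free and model-based methods. Earlier model-free methods were optimal only for $\epsilon\le(1-\gamma)^{-1/2}$. The bound improves when the optimal value function has small span. Consequently, weakly communicating average-cost problems with optimal bias $h$ can be solved in the same memory with the optimal $\tilde{\mathcal O}(|\mathcal S||\mathcal A|(1+\mathrm{sp}(h))\epsilon^{-2})$ samples, without knowing $\mathrm{sp}(h)$. The main idea is that the critic pays for the variance it causes in the mirror descent step. This penalty is the quadratic form of an undirected graph Laplacian, so it can be stored in sparsified form.

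## 1 Introduction

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a Markov decision process (MDP) with finitely many states and actions, transition kernel $\mathcal P$, costs $c(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Throughout,
$$\mathcal Z=\mathcal S\times\mathcal A,\qquad S=|\mathcal S|,\qquad N=|\mathcal Z|,\qquad H=1/(1-\gamma).$$
A stationary randomized policy $\pi$ has the value function
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\ \Big|\ s_0=s,\ a_t\sim\pi(\cdot|s_t),\ s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)\Big]\in[0,H].$$
Write $V^*(s)=\min_\pi V^\pi(s)$. Given $\epsilon\in(0,H]$, the goal is to find a policy with
$$V^\pi(s)\le V^*(s)+\epsilon\qquad\forall s\in\mathcal S.\tag{1.1}$$
The costs are known. The kernel is available only through a generative model, which returns an independent sample from $\mathcal P(\cdot|s,a)$ for any requested pair.

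Policy mirror descent (PMD) [14] solves such problems by proximal steps on the policy. Li, Lan and Zhao [17] showed that its stochastic homotopic variant needs $\tilde{\mathcal O}(NH^7/\epsilon^2)$ samples, and they used local acceleration to improve this for very small $\epsilon$. Other mirror descent schemes with sharper horizon dependence are studied in [3, 9, 13].

The benchmark for all these methods is the lower bound $\Omega(NH^3/\epsilon^2)$, which holds for $\epsilon$ up to a constant fraction of $H$ [2, 7]. Planning in the empirical MDP attains it, up to logarithms, on the whole range [1, 16]. However, the empirical MDP can have about $N\min\{S,H^3/\epsilon^2\}$ entries. A main attraction of PMD and Q-learning is that they keep only a few tables of size $N$. As in [10], we call a method *model-free* if it uses $\tilde{\mathcal O}(N)$ memory. Two gaps have separated such methods from the benchmark.

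The first is a start-up cost. Variance-reduced value iteration and Q-learning need an additional $NH^3$ samples [21, 23]. Jin, Karmarkar, Sidford and Wang [10] reduced this to $NH^2$, which leaves the range $\sqrt H<\epsilon\le H$ unresolved. That range contains the basic task of approximating the optimal value to a fixed fraction of its scale. There the known model-free bound is $NH^2$, whereas the lower bound is $NH$.

The second gap arises under the average-cost criterion. If $h$ is the optimal bias function, the minimax rate is $N\,\mathrm{sp}(h)/\epsilon^2$, and a model-based method attains it [24, 27]. The model-free bounds of [15, 26] scale with $\mathrm{sp}(h)^2$.

**Summary of Contributions.** This paper closes both gaps.

First, we develop LPMD. Its actor takes ordinary Kullback–Leibler mirror descent steps, using one sample per state-action pair. Its critic is preconditioned by a graph Laplacian with $\tilde{\mathcal O}(S)$ edges. One iteration takes $\tilde{\mathcal O}(N)$ time.

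Second, we show that logarithmically many runs of LPMD achieve (1.1) with $\tilde{\mathcal O}(NH^3/\epsilon^2)$ samples and time, for every $\epsilon\in(0,H]$ (Theorem 4.1). No mixing, coverage or gap assumption is needed. The table compares the bounds, omitting logarithms. Its first two rows concern a weighted average of the values rather than (1.1).

| Method | Samples | Model-free | Minimax range |
|---|---|---|---|
| Homotopic PMD [17] | $NH^7/\epsilon^2$ | yes | none |
| Primal-dual mirror descent [11] | $NH^4/\epsilon^2$ | yes | none |
| Variance reduction [21, 23] | $NH^3/\epsilon^2+NH^3$ | yes | $\epsilon\le1$ |
| Truncated variance reduction [10] | $NH^3/\epsilon^2+NH^2$ | yes | $\epsilon\le\sqrt H$ |
| Perturbed empirical MDP [16] | $NH^3/\epsilon^2$ | no | all $\epsilon$ |
| **LPMD** | $NH^3/\epsilon^2$ | **yes** | **all $\epsilon$** |

Finally, one factor $H$ can be replaced by $1+\epsilon+\mathrm{sp}(V^*)$. This gives a model-free method with the minimax rate for average-cost MDPs (Theorem 4.2). We know of no earlier model-free method with either guarantee.

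**A Technical Preview.** We use the saddle-point form of the MDP, as in [11, 25]. The actor chooses a distribution on $\mathcal Z$, and the critic chooses a function $v$ on $\mathcal S$. The second-order term in the actor's regret is the mean of $(v(s')-v(s))^2$ over transitions. For a general $v$ with range $H$, this mean can be $H^2$, which leads to the $H^4$ rate. For the value function of the policy being followed, it is only $\mathcal O(H)$.

We therefore subtract this term from the critic's payoff. The critic then faces a least-squares problem, for which logarithmic regret is possible. This would normally require an $S\times S$ matrix. Here the matrix is the Laplacian of the *undirected* graph of sampled transitions, and a spectral upper bound within a constant factor suffices. The directions of the transitions enter only through one vector of flow imbalances, which is stored exactly.

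**Organization of the Paper.** Section 2 presents LPMD and bounds its saddle-point residual. Section 3 converts this residual into a guarantee for a policy. Section 4 proves the sample complexity results, and Section 5 concludes.

### 1.1 Notation and Terminology

Vector inequalities are entrywise, and scalars are identified with constant vectors. We write $\mathrm{sp}(u)=\max u-\min u$ and $x_+=\max\{x,0\}$. For $z=(s,a)$, let
$$\mathcal Pu(z)=\sum_{s'}\mathcal P(s'|z)u(s'),\qquad \Delta(z)=c(z)+\gamma\mathcal PV^*(z)-V^*(s)\ge0.$$
A subscript $\pi$, as in $c_\pi$, $\mathcal P_\pi$ and $\Delta_\pi$, denotes averaging over $a\sim\pi(\cdot|s)$.

A vector $V$ is a *subsolution* if $V(s)\le c(z)+\gamma\mathcal PV(z)$ for all $z=(s,a)$. It is a *$\pi$-supersolution* if $V\ge c_\pi+\gamma\mathcal P_\pi V$. Iterating these inequalities gives $V\le V^*$ in the first case and $V\ge V^\pi$ in the second.

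Time counts samples and operations on real numbers, including $\exp$ and $\log$. Memory counts stored numbers. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $N$, $H$, $1/\epsilon$ and the inverse failure probability.

A *Laplacian* is a nonnegative combination of matrices $(e_{s'}-e_s)(e_{s'}-e_s)^\top$, whose terms are called edges. We use two published algorithms.

**Fact 1.1** (Spielman and Teng [22])**.** *Let $C$ be an $S\times S$ Laplacian with $k$ edges, and let $\alpha,\beta\in(0,1)$. With probability at least $1-\beta$, one can compute a Laplacian $C'$ with $\mathcal O(S)$ edges and $C\preceq C'\preceq(1+\alpha)C$ in time $\mathcal O(k+S)$. Both bounds omit factors polynomial in $1/\alpha$ and $\log(S/\beta)$.*

**Fact 1.2** (Cohen, Mądry, Tsipras and Vladu [6])**.** *Let $\Phi:\mathbb R^S\to\mathbb R$ be convex and twice differentiable, and suppose that:*

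1. *each Hessian is diagonally dominant, has nonpositive off-diagonal entries, and has at most $k$ nonzero entries, where $k\ge S$;*
2. *$\nabla^2\Phi(y)\preceq e^2\nabla^2\Phi(x)$ whenever $\|x-y\|_\infty\le1$;*
3. *$\Phi$ and its first two derivatives can be evaluated in time $\mathcal O(k)$;*
4. *the set $\{\Phi\le\Phi(0)\}$ has $\ell_\infty$-diameter at most $\varrho$, where $\varrho\ge1$.*

*Then, with probability at least $1-\beta$, one can find $x$ with $\Phi(x)-\min\Phi\le\alpha(\Phi(0)-\min\Phi)$ in time $\mathcal O(k\varrho)$. This bound omits factors polylogarithmic in $k$, $1/\alpha$, $1/\beta$ and the condition numbers of the Hessians on that set.*

In Sections 2 and 3 we assume that these subroutines succeed. Formally, a failed call is replaced by an exact answer, namely $C$ itself or the exact minimizer. Theorem 4.1 accounts for the probability that any replacement occurs.

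## 2 Laplacian Policy Mirror Descent

Fix a distribution $\rho$ on $\mathcal S$ and define the restart kernel
$$K(\cdot|z)=\gamma\mathcal P(\cdot|z)+(1-\gamma)\rho.$$
A sample from $K$ requires at most one call to the generative model. For $u\in\mathbb R^{\mathcal S}$ and $z=(s,a)$, put
$$Du(z)=\mathbb E_{s'\sim K(\cdot|z)}[u(s')-u(s)],\qquad \Gamma u(z)=\mathbb E_{s'\sim K(\cdot|z)}\big[(u(s')-u(s))^2\big].$$

The method has a stepsize $\eta>0$, an iteration count $T$ and a logarithmic parameter $L$. With $R=8H$, we require
$$L\ge16,\qquad e^L\ge4NT,\qquad \eta\le\frac1{16RL}.\tag{2.1}$$
In particular, $\eta R\le2^{-8}$ and $\eta H\le2^{-11}$.

The critic's payoff on a transition from $s$ to $s'$ is $\ell(v(s')-v(s))$, and its regularizer is $\psi$, where
$$\ell(y)=y-4\eta y^2,\qquad\psi(v)=R\sum_s\big(\cosh(v(s)/R)-1\big).$$
By (2.1),
$$|\ell'(y)|\le2\qquad\text{for }|y|\le2RL.\tag{2.2}$$
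The critic summarizes the first $t$ iterations by a vector $\theta_t$ and a Laplacian $M_t$. They define
$$G_t(v)=\theta_t^\top v-4\eta\,v^\top M_tv-\psi(v).$$

---

**Algorithm 1: The LPMD method**

**Input:** an MDP, a distribution $\rho$, and $\eta,T,L$ satisfying (2.1).

Let $p_1$ be uniform on $\mathcal Z$, $\theta_0=0$ and $M_0=0$. For $t=1,\dots,T$:

1. *Sampling.* Independently for $i=1,\dots,S$, draw $(s_i,a_i)\sim p_t$ and $s_i'\sim K(\cdot|s_i,a_i)$. Set $\phi_{t,i}=e_{s_i'}-e_{s_i}$.

2. *Critic.* Compute $v_t$ within $\ell_\infty$-distance $\eta$ of the maximizer of
$$G_{t-1}(v)+\sum_{i=1}^{S-1}\ell(\phi_{t,i}^\top v).$$

3. *Actor.* For each $z=(s,a)$, draw a fresh $s_z'\sim K(\cdot|z)$. Set
$$d_t(z)=c(z)+v_t(s_z')-v_t(s),\qquad \hat A_t(z)=\eta^{-1}\log(1+\eta d_t(z)),$$
$$p_{t+1}(z)\propto p_t(z)\exp(-\eta\hat A_t(z)).$$

4. *Storage.* Set $\theta_t=\theta_{t-1}+\sum_{i=1}^S\phi_{t,i}$. Obtain $M_t$ by inserting $C_t=\sum_{i=1}^S\phi_{t,i}\phi_{t,i}^\top$ into the structure of Section 2.1.

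Let
$$\bar p=\frac1T\sum_tp_t,\qquad \bar v=\frac1T\sum_tv_t,\qquad g=\min_z\frac1T\sum_t\hat A_t(z)-\frac L{\eta T}.$$

**Output:** the policy $\pi(a|s)\propto\bar p(s,a)$ and the vector $W=\bar v-\langle\rho,\bar v\rangle+Hg$.

---

The policies $\pi_t(a|s)\propto p_t(s,a)$ obey the stochastic PMD update
$$\pi_{t+1}(\cdot|s)=\operatorname*{argmin}_{q}\ \eta\langle\hat A_t(s,\cdot),q\rangle+\mathrm{KL}(q\,\|\,\pi_t(\cdot|s)),$$
where $q$ ranges over distributions on $\mathcal A$. The state marginal of $p_t$ determines where the critic samples. Step 2 omits the last sample on purpose, to allow a leave-one-out argument.

### 2.1 Memory and Cost per Iteration

We first check that the critic stays bounded.

**Lemma 2.1.** *Let $M$ be a Laplacian and let $\|\theta\|_\infty\le ST$. The maximizer of $\theta^\top v-4\eta v^\top Mv-\psi(v)$ satisfies $\|v\|_\infty\le RL-\eta$. Consequently, $\|v_t\|_\infty\le RL$ and $\eta|d_t(z)|\le1/2$.*

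*Proof.* The objective is strongly concave, and its maximizer satisfies
$$\sinh(v(s)/R)=\theta(s)-8\eta(Mv)(s).$$
At a state where $v$ is largest, $(Mv)(s)\ge0$. Hence
$$\max v\le R\log(3ST)\le RL-R\log(4/3)\le RL-\eta.$$
The minimum is bounded in the same way. The objective in Step 2 has this form, so $\|v_t\|_\infty\le RL$. Finally, $\eta|d_t(z)|\le\eta(1+2RL)\le1/2$. ∎

Step 4 uses the merge-and-reduce scheme of Bentley and Saxe [4]. There are slots $0,1,2,\dots$, each empty or holding one Laplacian, and $M_t$ is the sum of their contents. To insert $C_t$, start with $C=C_t$ and $j=0$. While slot $j$ is occupied:

- add its content to $C$ and empty the slot;
- replace $C$ by the output of Fact 1.1 with $\alpha=1/(2L)$;
- increase $j$ by one.

Then place $C$ in slot $j$. For the analysis only, define $\Lambda_t=\sum_{\tau\le t}C_\tau$.

**Lemma 2.2.** *For every $t\le T$,*
$$M_t\succeq M_{t-1}+C_t,\qquad\Lambda_t\preceq M_t\preceq3\Lambda_t.\tag{2.3}$$
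*Algorithm 1 uses $\mathcal O(N)+\tilde{\mathcal O}(S)$ memory. Each iteration takes at most $N+S$ samples and $\tilde{\mathcal O}(N)$ time.*

*Proof.* Sparsification never decreases a matrix in the semidefinite order. This gives the first inequality, and $\Lambda_t\preceq M_t$ follows by induction.

An occupied slot $j$ represents $2^j$ batches, each sparsified $j$ times. Since $j\le\log_2T\le2L$, its content is at most $(1+1/(2L))^{2L}\le3$ times the sum of those batches. This proves (2.3), and it shows that $M_t$ has $\tilde{\mathcal O}(S)$ edges.

For Step 2, let $F$ be the objective and put $\Phi(x)=-F(Rx)$. The Hessian of $\Phi$ is a fixed Laplacian with $\tilde{\mathcal O}(S)$ edges plus $R\,\mathrm{diag}(\cosh x(s))$. Thus conditions 1–3 of Fact 1.2 hold. The linear coefficient of $F$ has $\ell_1$-norm at most $2ST$, so $\Phi(x)\le\Phi(0)=0$ implies
$$\cosh\|x\|_\infty-1\le2ST\|x\|_\infty.$$
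Condition 4 therefore holds with $\varrho=\mathcal O(L)$. The initial error and the condition numbers on this set are polynomial in $S,T,R,L$.

Since $-F$ is $(1/R)$-strongly convex, an objective error of $\eta^2/(2R)$ gives the required accuracy. Step 2 thus takes $\tilde{\mathcal O}(S)$ time, and hence also $\tilde{\mathcal O}(S)$ memory. Everything else requires a constant number of arrays of length $N$. ∎

Fact 1.2 matters only for the running time. Gradient descent in Step 2 would give the same sample and memory bounds in polynomial time.

### 2.2 Analysis of the Actor

Denote the critic's expected payoff in iteration $t$ by
$$f_t(v)=\langle p_t,Dv-4\eta\Gamma v\rangle.$$
The next lemma shows that $W$ is a subsolution with high probability, and it bounds $g$ from below. The logarithm in $\hat A_t$ is a second-order correction in the spirit of [5].

**Lemma 2.3.** *There is a random variable $Y$ with $\mathbb Ee^{\eta TY}\le Ne^{-L}$ such that $W-HY$ is always a subsolution. Moreover,*
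$$\mathbb Eg\ge\mathbb E\langle\bar p,c\rangle+\frac1T\sum_t\mathbb Ef_t(v_t)-4\eta-\frac{2L}{\eta T}.\tag{2.4}$$

*Proof.* Given everything that precedes Step 3 of iteration $t$, the conditional mean of $e^{\eta\hat A_t(z)}$ is
$$1+\eta(c+Dv_t)(z)\le e^{\eta(c+Dv_t)(z)}.$$
Hence $\mathbb E\exp\big(\eta\sum_t(\hat A_t-c-Dv_t)(z)\big)\le1$ for each $z$. Define
$$Y=\max_z\frac1T\sum_t(\hat A_t-c-Dv_t)(z)-\frac L{\eta T}.$$
Bounding the maximum of the exponentials by their sum gives $\mathbb Ee^{\eta TY}\le Ne^{-L}$. By the definitions of $W$, $g$ and $Y$, every $z=(s,a)$ satisfies
$$c(z)+\gamma\mathcal P(W-HY)(z)-(W(s)-HY)=c(z)+D\bar v(z)-g+Y\ge0.$$

For (2.4), let $\Sigma_t=\sum_z\exp(-\eta\sum_{\tau\le t}\hat A_\tau(z))$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
$$\frac{\Sigma_t}{\Sigma_{t-1}}=\sum_z\frac{p_t(z)}{1+\eta d_t(z)}\le\exp\big(-\eta\langle p_t,d_t-2\eta d_t^2\rangle\big).$$
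We have $\Sigma_0=N$, and $\Sigma_T$ is at least its largest term. Therefore
$$\min_z\sum_t\hat A_t(z)\ge\sum_t\langle p_t,d_t-2\eta d_t^2\rangle-\frac{\log N}\eta.$$
With $y=v_t(s_z')-v_t(s)$, we have $d_t(z)^2\le2+2y^2$, and so
$$d_t(z)-2\eta d_t(z)^2\ge c(z)+\ell(y)-4\eta.$$
Taking expectations and using $\log N\le L$ proves (2.4). ∎

### 2.3 Analysis of the Critic

We now compare the critic's payoff with the maximum of its stored objective. The proof combines leave-one-out stability, as used for exp-concave losses in [12], with the log-determinant argument of [8].

**Lemma 2.4.** *The iterates satisfy*
$$\frac1{ST}\,\mathbb E\max_vG_T(v)\le\frac1T\sum_t\mathbb Ef_t(v_t)+4\eta+\frac L{2\eta T}.$$

*Proof.* Let $F_t(v)=G_{t-1}(v)+\sum_{i=1}^S\ell(\phi_{t,i}^\top v)$, and let $w_t$ be its maximizer. The first inequality in (2.3) gives $G_t\le F_t$. Thus
$$\max G_t\le F_t(w_t)\le\max G_{t-1}+\sum_i\ell(\phi_{t,i}^\top w_t).$$
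Since $\max G_0=0$,
$$\max G_T\le\sum_{t,i}\ell(\phi_{t,i}^\top w_t).\tag{2.5}$$

Let $w_{t,i}$ maximize $F_t(v)-\ell(\phi_{t,i}^\top v)$, and put $X_t=8\eta\Lambda_t+R^{-1}I$. By (2.3), $-\nabla^2F_t\succeq X_t$ everywhere. The optimality conditions give $\nabla F_t(w_t)=0$ and
$$b:=\nabla F_t(w_{t,i})=\ell'(\phi_{t,i}^\top w_{t,i})\,\phi_{t,i}.$$
Strong concavity yields $\|w_t-w_{t,i}\|_{X_t}^2\le b^\top(w_t-w_{t,i})$. By Cauchy–Schwarz, this implies $b^\top(w_t-w_{t,i})\le b^\top X_t^{-1}b$. The concavity of $\ell$, Lemma 2.1 and (2.2) now give
$$\ell(\phi_{t,i}^\top w_t)-\ell(\phi_{t,i}^\top w_{t,i})\le b^\top(w_t-w_{t,i})\le4\,\phi_{t,i}^\top X_t^{-1}\phi_{t,i}.\tag{2.6}$$

Applying $1-x\le-\log x$ to the eigenvalues of $X_t^{-1}X_{t-1}$, we obtain
$$8\eta\sum_i\phi_{t,i}^\top X_t^{-1}\phi_{t,i}=\mathrm{tr}(I-X_t^{-1}X_{t-1})\le\log\frac{\det X_t}{\det X_{t-1}}.$$
Since $\mathrm{tr}\,\Lambda_T\le2ST$, the arithmetic-geometric mean inequality gives
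$$\det X_T/\det X_0\le(1+16\eta RT)^S\le e^{SL}.$$
The right-hand sides of (2.6) therefore sum to at most $SL/(2\eta)$.

Finally, condition on the history before iteration $t$. Then $G_{t-1}$ and $p_t$ are fixed, and the $\phi_{t,i}$ are independent and identically distributed. Hence $w_{t,i}$ is independent of $\phi_{t,i}$ and has the same law as $w_{t,S}$. It follows that
$$\mathbb E\,\ell(\phi_{t,i}^\top w_{t,i})=\mathbb Ef_t(w_{t,S})\le\mathbb Ef_t(v_t)+4\eta,$$
where the inequality uses $\|v_t-w_{t,S}\|_\infty\le\eta$ and (2.2). Combine this with (2.5) and (2.6), and divide by $ST$. ∎

A distribution $p$ on $\mathcal Z$ is the normalized discounted occupancy measure of a policy started from $\rho$ exactly when $\langle p,Du\rangle=0$ for all $u$. We measure the violation of these flow constraints by
$$\Psi(p)=\max_{\|u\|_\infty\le R}\ \langle p,Du-16\eta\Gamma u\rangle\ \ge0.\tag{2.7}$$

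**Lemma 2.5.** *It holds that*
$$\mathbb E\Psi(\bar p)\le\frac1{ST}\,\mathbb E\max_vG_T(v)+\frac{3L}{2\eta T}.$$

*Proof.* Fix $u$ with $\|u\|_\infty\le R$. Put $y=\phi_{t,i}^\top u$ and $\chi_{t,i}(u)=y-12\eta y^2$. By (2.1), $|\chi_{t,i}(u)|\le2|y|\le1/\eta$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the conditional mean of $e^{-\eta\chi_{t,i}(u)}$ given the past is at most
$$1-\eta\langle p_t,Du-16\eta\Gamma u\rangle\le\exp\big(-\eta\langle p_t,Du-16\eta\Gamma u\rangle\big).$$
Consequently $\mathbb Ee^{\eta\Xi(u)}\le1$, where
$$\Xi(u)=ST\langle\bar p,Du-16\eta\Gamma u\rangle-\sum_{t,i}\chi_{t,i}(u).$$

Let $\mathcal U\subset[-R,R]^{\mathcal S}$ be a grid of $T^S$ points such that every point of the cube is within $\ell_\infty$-distance $R/T$ of $\mathcal U$. Jensen's inequality gives
$$\mathbb E\max_{u\in\mathcal U}\Xi(u)\le\frac{\log|\mathcal U|}\eta\le\frac{SL}\eta.$$
Since $M_T\preceq3\Lambda_T$ and $\psi(u)\le RS$, we also have
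$$\sum_{t,i}\chi_{t,i}(u)=\theta_T^\top u-12\eta\,u^\top\Lambda_Tu\le G_T(u)+\psi(u)\le\max G_T+RS.$$
The map $y\mapsto y-16\eta y^2$ is $2$-Lipschitz on $[-2R,2R]$, so restricting (2.7) to $\mathcal U$ loses at most $4R/T$. Altogether,
$$\mathbb E\Psi(\bar p)\le\frac{\mathbb E\max G_T}{ST}+\frac L{\eta T}+\frac{5R}T.$$
The claim follows because $5R\le L/(2\eta)$. ∎

Combining Lemmas 2.3–2.5 cancels the critic's payoffs and gives the basic convergence property of LPMD.

**Proposition 2.1.** *Under (2.1), Algorithm 1 satisfies*
$$\mathbb E\big[\langle\bar p,c\rangle+\Psi(\bar p)-g\big]\le8\eta+\frac{4L}{\eta T}.$$

The horizon enters this bound only through the restriction on $\eta$. Sketched preconditioners have appeared in online learning [18], and the Dirichlet form $\langle p,\Gamma v\rangle$ has appeared in the analysis of temporal difference learning [19]. The Laplacian structure is what lets us compress the preconditioner without any low-rank assumption.

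## 3 From Approximate Flows to Policies

The residual $\Psi(p)$ controls $\langle p,Du\rangle$ only when the energy $\langle p,\Gamma u\rangle$ is small. For an exact occupancy measure, the energy of the policy's value function is bounded by the law of total variance, as in [2]. The following lemma extends that argument to approximate flows by using $u^2$ as a test function.

**Lemma 3.1.** *Let $p$ be a distribution on $\mathcal Z$ and let $u\in[0,H]^{\mathcal S}$. Define $J(u)=-\sum_{s,a}p(s,a)\,u(s)\,Du(s,a)$. Then*
$$|\langle p,Du\rangle|\le\tfrac14\Psi(p)+512\,\eta J(u).$$

*Proof.* Write $E=\langle p,\Gamma u\rangle$ and $\Psi=\Psi(p)$. The identity $(y-x)^2=y^2-x^2-2x(y-x)$ gives
$$E=\langle p,D(u^2)\rangle+2J(u).$$
The function $u^2/H$ is admissible in (2.7), and $\Gamma(u^2/H)\le4\Gamma u$. Hence
$$\langle p,D(u^2)\rangle\le H\Psi+64\eta HE\le H\Psi+E/2.$$
It follows that $E\le2H\Psi+4J(u)$. The functions $\pm8u$ are also admissible, so
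$$|\langle p,Du\rangle|\le\tfrac18\Psi+128\eta E\le\big(\tfrac18+256\eta H\big)\Psi+512\eta J(u).$$
Finally, $256\eta H\le1/8$. ∎

Define the normalized optimal value and the normalized optimality gap by
$$g^*=(1-\gamma)\langle\rho,V^*\rangle,\qquad r(\pi)=(1-\gamma)\langle\rho,V^\pi-V^*\rangle\ge0.$$

**Proposition 3.1.** *Let $p$ be a positive distribution on $\mathcal Z$, let $\pi(a|s)\propto p(s,a)$, and let $B\ge\mathrm{sp}(V^*)$. Then*
$$\langle p,c\rangle+\Psi(p)\ge g^*+\tfrac45r(\pi)-512\eta B,\tag{3.1}$$
$$\langle p,c\rangle-\Psi(p)\le g^*+\tfrac43r(\pi)+512\eta B.\tag{3.2}$$

*Proof.* Put $\bar\Delta=\langle p,\Delta\rangle$. First take $u=V^*-\min V^*$. Then $Du=\Delta-c+g^*\ge-1$, so $J(u)\le B$. Lemma 3.1 gives
$$|\langle p,c\rangle-g^*-\bar\Delta|\le\tfrac14\Psi(p)+512\eta B.\tag{3.3}$$

Next take $u=V^\pi-V^*\in[0,H]^{\mathcal S}$. This function satisfies $u=\Delta_\pi+\gamma\mathcal P_\pi u$, so
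$$\sum_a\pi(a|s)Du(s,a)=r(\pi)-\Delta_\pi(s).$$
Thus $\langle p,Du\rangle=r(\pi)-\bar\Delta$ and $J(u)\le H\bar\Delta$. Since $512\eta H\le1/4$, Lemma 3.1 gives $|r(\pi)-\bar\Delta|\le\frac14\Psi(p)+\frac14\bar\Delta$. Equivalently,
$$\tfrac45r(\pi)-\tfrac15\Psi(p)\le\bar\Delta\le\tfrac43r(\pi)+\tfrac13\Psi(p).$$
Substitute these bounds into (3.3) and use $\Psi(p)\ge0$. ∎

Only the span of $V^*$ appears in Proposition 3.1, although $V^\pi$ may have span of order $H$. This is what makes the average-cost result possible.

## 4 Minimax Sample Complexity

### 4.1 Discounted MDPs

One run of LPMD is accurate on average over $\rho$. To obtain (1.1), we maintain a subsolution and a supersolution, and we place $\rho$ on the states where they are still far apart. Monotone bounds of this kind also underlie [21].

The supersolution comes from a second run of LPMD. Given a policy $\pi$, let $\mathcal M_\pi$ be the MDP with one action per state, kernel $\mathcal P_\pi$, cost $1-c_\pi$ and discount factor $\gamma$. One sample from $\mathcal M$ simulates one sample from $\mathcal M_\pi$. Since $H-1=\gamma H$,
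$$V\text{ is a subsolution of }\mathcal M_\pi\iff H-V\text{ is a }\pi\text{-supersolution of }\mathcal M.\tag{4.1}$$

Given $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $B\in[1,H]$, set
$$m=\Big\lceil\log_2\frac{3S}\delta\Big\rceil,\qquad\eta=\min\Big\{\frac1{128HL},\frac\epsilon{6240HB}\Big\},\qquad T=\Big\lceil\frac{48HL}{\eta\epsilon}\Big\rceil,\tag{4.2}$$
where $L$ is the least integer with $L\ge16$ and $e^L\ge6mNT/\delta$. Since $T$ grows at most quadratically in $L$, this integer exists and is $\mathcal O(\log(2NH^2/(\epsilon\delta)))$. These parameters satisfy (2.1) for both $\mathcal M$ and $\mathcal M_\pi$.

---

**Algorithm 2: LPMD with certificates**

**Input:** $\epsilon,\delta,B$. All runs of Algorithm 1 use the parameters (4.2).

Set $\underline V=0$ and $\overline V=H$, and let $\hat\pi$ be uniform. Repeat $m$ times:

1. Let $\mathcal B=\{s:\overline V(s)-\underline V(s)>\epsilon\}$. Stop if $\mathcal B$ is empty. Otherwise let $\rho$ be uniform on $\mathcal B$.
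2. Run Algorithm 1 on $(\mathcal M,\rho)$, obtaining $\pi$ and $W$.
3. Run Algorithm 1 on $(\mathcal M_\pi,\rho)$, obtaining the vector $W'$. Put $U=H-W'$.
4. Replace $\underline V$ by $\max\{\underline V,W\}$. At every state with $U(s)<\overline V(s)$, set $\overline V(s)=U(s)$ and $\hat\pi(\cdot|s)=\pi(\cdot|s)$.

**Output:** $\hat\pi,\underline V,\overline V$.

---

We call one repetition a *phase*.

**Lemma 4.1.** *Suppose $B\ge\mathrm{sp}(V^*)$. Conditionally on the earlier phases, each phase reduces the expected size of $\mathcal B$ by at least one half.*

*Proof.* All expectations are conditional on the earlier phases, and primes refer to the run on $\mathcal M_\pi$. By (4.2),
$$\xi:=520\eta B+\frac{4L}{\eta T}\le\frac\epsilon{6H}.$$
Proposition 2.1, inequality (3.1) and $B\ge1$ give
$$\tfrac45\mathbb Er(\pi)+\mathbb E[g^*-g]\le\xi.\tag{4.3}$$
By Lemma 2.3, $W-HY\le V^*$. Averaging over $\rho$ gives $g-Y\le g^*$. Jensen's inequality gives $\mathbb EY\le0$, so $\mathbb E[g^*-g]\ge0$.

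In the second run, $\bar p'$ is a distribution on states. Put $p(s,a)=\bar p'(s)\pi(a|s)$. The operators $D$ and $\Gamma$ of $\mathcal M_\pi$ are the $\pi$-averages of those of $\mathcal M$. Hence the flow residual of $\bar p'$ in $\mathcal M_\pi$ equals $\Psi(p)$, and its cost is $1-\langle p,c\rangle$. Apply Proposition 2.1 conditionally on the first run, and then use (3.2):
$$\mathbb E[1-g']\le\mathbb E[\langle p,c\rangle-\Psi(p)]+8\eta+\frac{4L}{\eta T}\le g^*+\tfrac43\mathbb Er(\pi)+\xi.$$
Both terms on the left of (4.3) are nonnegative. Therefore
$$\mathbb E\langle\rho,U-W\rangle=H\,\mathbb E[1-g'-g]\le H\big(\xi+\tfrac43\mathbb Er(\pi)+\mathbb E[g^*-g]\big)\le\tfrac83H\xi.$$

Let $Z=U-W+H(Y_++Y_+')$. Lemma 2.3 and (4.1) give $Z\ge V^\pi-V^*\ge0$. Moreover,
$$\mathbb EY_+\le\frac{\mathbb Ee^{\eta TY}}{\eta T}\le\frac1{\eta T}\le\frac\xi{64},$$
and the same bound holds for $Y'$. Thus $\mathbb E\langle\rho,Z\rangle\le3H\xi\le\epsilon/2$.

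No state ever enters $\mathcal B$, and a state that remains in it has $Z(s)>\epsilon$. By Markov's inequality, the expected fraction that remains is at most $1/2$. ∎

**Theorem 4.1 (Sample Complexity at Every Accuracy).** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $B\in[1,H]$. Algorithm 2 uses $\mathcal O(N)+\tilde{\mathcal O}(S)$ memory. Its sample count and running time are*
$$\tilde{\mathcal O}\Big(\frac{NH^2(B+\epsilon)}{\epsilon^2}\Big).$$
*With probability at least $1-\delta$, both of the following hold.*

1. *$\underline V\le V^*\le V^{\hat\pi}\le\overline V$.*
2. *If $B\ge\mathrm{sp}(V^*)$, then $\overline V-\underline V\le\epsilon$.*

*In particular, with $B=H$, the policy $\hat\pi$ satisfies (1.1) with probability at least $1-\delta$ on every MDP, and the sample count and running time are*
$$\tilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3\epsilon^2}\Big).$$

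*Proof.* By (4.2), $T=\mathcal O(L^2H^2/\epsilon+LBH^2/\epsilon^2)$. There are at most $2m$ runs of Algorithm 1, and they share the same workspace. Lemma 2.2 gives at most $4mNT$ samples, $\tilde{\mathcal O}(NT)$ time, and the memory bound.

The algorithm makes $\mathcal O(mT)$ calls to Facts 1.1 and 1.2. Choose their failure probabilities to sum to at most $\delta/3$. A call that exceeds its resource bound is stopped and counted as a failure. Unless a call fails, the algorithm coincides with the idealized version analyzed above.

By Lemma 2.3, each run has $\mathbb P(Y>0)\le Ne^{-L}$. Hence all runs have $Y\le0$, except with probability $2mNe^{-L}\le\delta/3$. On this event, every $W$ is a subsolution, so $\underline V\le V^*$. By (4.1), every $U$ is a supersolution for the policy of its phase. The initial vector $H$ is a supersolution for the uniform policy.

For a state $s$, let $(U,\pi)$ be the pair that determines the final $\overline V(s)$ and $\hat\pi(\cdot|s)$. Since $\overline V\le U$ everywhere,
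$$(c_{\hat\pi}+\gamma\mathcal P_{\hat\pi}\overline V)(s)\le(c_\pi+\gamma\mathcal P_\pi U)(s)\le U(s)=\overline V(s).$$
Thus $\overline V$ is a $\hat\pi$-supersolution, which proves statement 1.

If $B\ge\mathrm{sp}(V^*)$, Lemma 4.1 bounds the expected final size of $\mathcal B$ by $S2^{-m}\le\delta/3$. So statement 2 fails with probability at most $\delta/3$. A union bound over the three failure events finishes the proof. ∎

For $\epsilon$ equal to a fixed fraction of $H$, Theorem 4.1 gives $\tilde{\mathcal O}(NH)$ samples and time. The corresponding bound in [10] is $\tilde{\mathcal O}(NH^2)$. Because each sample takes one unit of time, the running time is also optimal up to logarithms. For $\epsilon\le B$, the rate $NH^2B/\epsilon^2$ is the span-based rate that Zurek and Chen [27] obtained with a stored model.

The theorem also recovers the limiting policy of [17], which is uniform on the optimal actions at each state. Let $\Delta^*$ be the smallest positive value of $\Delta$, and run Algorithm 2 with $B=H$ and $\epsilon<\Delta^*/8$. By Hoeffding's inequality, a further $\tilde{\mathcal O}(H^2/\epsilon^2)$ samples per pair estimate $c+\gamma\mathcal P\underline V$ within $\epsilon$, and hence $c+\gamma\mathcal PV^*$ within $2\epsilon$. The optimal actions at a state are then exactly those whose estimates lie within $4\epsilon$ of the smallest one. Taking $\epsilon$ of order $\Delta^*$ identifies this policy with high probability from $\tilde{\mathcal O}(NH^3/(\Delta^*)^2)$ samples.

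### 4.2 Average-cost MDPs

Let $\lambda^\pi(s)$ be the long-run average cost of $\pi$ from state $s$. Suppose that a scalar $\lambda^*$ and a vector $h$ satisfy
$$\lambda^*+h(s)=\min_a\{c(s,a)+\mathcal Ph(s,a)\}\qquad\forall s\in\mathcal S.\tag{4.4}$$
Such a pair exists in every weakly communicating MDP. The scalar $\lambda^*$ is then the optimal average cost, and a stationary policy attains it [20].

We use the reduction to discounting of [24, 27]. As in [28], we double the horizon until computable bounds on the average cost are close.

**Theorem 4.2 (Average Cost).** *Assume (4.4), and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is an algorithm that needs no knowledge of $h$ and has the following guarantee with probability at least $1-\delta$. It returns a stationary policy with $\lambda^{\hat\pi}(s)\le\lambda^*+\epsilon$ for all $s$, using $\mathcal O(N)+\tilde{\mathcal O}(S)$ memory and*
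$$\tilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|\,(1+\mathrm{sp}(h))}{\epsilon^2}\Big)$$
*samples and time. Here $\tilde{\mathcal O}$ also hides logarithms of $1+\mathrm{sp}(h)$.*

*Proof.* For $k=1,2,\dots$, put $B_k=2^k$ and $H_k=3B_k/\epsilon$. Run Algorithm 2 with discount factor $1-1/H_k$, accuracy $B_k$, span parameter $B_k$ and failure probability $2^{-k}\delta$. Stop and return $\hat\pi$ as soon as
$$\max\overline V-\min\underline V\le3B_k.\tag{4.5}$$
With probability at least $1-\delta$, the conclusions of Theorem 4.1 hold in every stage. We work on this event.

We first show that the returned policy is accurate. Let $\mathcal P_\pi^\infty$ be the Cesàro limit of the powers of $\mathcal P_\pi$. Multiplying $c_\pi=(I-\gamma\mathcal P_\pi)V^\pi$ by this stochastic matrix gives
$$\lambda^\pi=(1-\gamma)\mathcal P_\pi^\infty V^\pi.$$
For $\hat\pi$, this yields $\lambda^{\hat\pi}\le\max\overline V/H_k$. For an average-optimal policy, it yields $\lambda^*\ge\min\underline V/H_k$. Thus (4.5) implies $\lambda^{\hat\pi}\le\lambda^*+\epsilon$.

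We next bound the stopping time. Normalize $h$ so that $0\le h\le\mathrm{sp}(h)$. By (4.4), the vector $H_k\lambda^*+h$ is a supersolution for a policy attaining the minima there, and $H_k\lambda^*+h-\mathrm{sp}(h)$ is a subsolution. Hence $\mathrm{sp}(V^*)\le2\,\mathrm{sp}(h)$ in every stage. Once $B_k\ge2\,\mathrm{sp}(h)$, Theorem 4.1 gives
$$\max\overline V-\min\underline V\le\mathrm{sp}(V^*)+2B_k\le3B_k.$$
The algorithm therefore stops with $B_k\le\max\{2,4\,\mathrm{sp}(h)\}$. Stage $k$ costs $\tilde{\mathcal O}(NH_k^2/B_k)=\tilde{\mathcal O}(NB_k/\epsilon^2)$, and summing over the stages proves the bound. ∎

Theorem 4.2 matches the lower bound of [24] up to logarithms. It improves the model-free bounds of [15, 26] by a factor of $\mathrm{sp}(h)$.

## 5 Concluding Remarks

With a generative model, restricting an algorithm to nearly linear memory costs at most logarithmic factors in worst-case sample complexity. This holds at every accuracy for discounted MDPs, and it holds for weakly communicating average-cost MDPs. In both cases a mirror descent actor attains the minimax rate, with running time nearly linear in the number of samples.

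The method relies on averaged iterates, returns a randomized policy, and must be able to sample from state-action pairs of its choice. It remains open whether the last-iterate convergence of [17] can be combined with these rates, and whether a sparsified Laplacian critic can remove the start-up cost when only trajectories are available.
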